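# A Short Proof of the Variance Bound for Spectral Density Estimation with Noisy Implicit Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed spectral density of a large symmetric matrix can be estimated without bias even when every matrix-vector product is noisy. Adams et al. (2018) obtained such an estimator by running the Chebyshev recurrence to a random degree, and their main theorem bounds its second moment. We give a shorter proof of a stronger bound. The triangle inequality shows that the mean square of a noisy Chebyshev iterate is controlled by the same Chebyshev polynomial, evaluated at a single point. The series for the second moment then sums to an exponential. The argument needs neither block second-moment matrices nor upper bounds on individual Bessel functions, and it improves the original bound by a factor exponential in the smoothing parameter.

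## 1 Introduction

Much of what one would like to know about a network, a Hamiltonian or a loss surface is encoded in the eigenvalues of a matrix too large to store. Often the only available operation is multiplication by a vector, and even that may have to be approximated by subsampling. It is then important to know how much a spectral estimator amplifies the sampling noise.

For exact products, the standard tools are the randomized trace estimator (Hutchinson, 1989; Skilling, 1989) and the smoothed Chebyshev expansions of the kernel polynomial method, surveyed by Weiße et al. (2006). Adams et al. (2018) extended these tools to noisy products. They use a fresh unbiased sample of the matrix at each step of the Chebyshev recurrence, smooth with a von Mises kernel, and draw the degree by importance sampling. Their Theorem 3.1 bounds the second moment of the resulting matrix estimator, and so shows that its variance is finite although the iterates can grow exponentially.

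Their proof is the only earlier one known to us. It lifts the recurrence to $2D\times 2D$ second-moment matrices and applies a trace inequality and a block-norm estimate to obtain a geometric growth rate. It then bounds each Bessel coefficient by a term of an exponential series.

Related recurrences have been analyzed under other hypotheses. Closest in spirit is De Sa et al. (2017, Lemma 6), who bound the covariance of a stochastic momentum iteration by sums of products of Chebyshev polynomials of the second kind. Han et al. (2018) optimize the distribution of a random Chebyshev degree when products are exact. Braverman et al. (2021) estimate spectral densities from products with a prescribed small error.

This note does three things. First, it replaces the block-matrix argument by a scalar recurrence whose solution is bounded by a Chebyshev polynomial. Second, it sums that bound exactly, using the identity that already normalizes the kernel. This proves the theorem of Adams et al. in full, with a smaller right-hand side. Finally, it derives unbiasedness and gives an example showing that the growth rate of the new bound for large noise cannot be lowered. The estimator, the step of conditioning on the degree, and the bound on the normalizing constant are taken from Adams et al. The way we separate an independent factor from a matrix product is standard (see, e.g., Huang et al., 2020, Section 5), and the Bessel identity is classical.

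## 2 Problem Formulation

Let $\mathbf A\in\mathbb R^{D\times D}$ be symmetric, with eigenvalues in $(-1,1)$. We observe it through independent random matrices $\hat{\mathbf A}_1,\hat{\mathbf A}_2,\ldots$, each with mean $\mathbf A$. These need not be symmetric or identically distributed. Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The noisy Chebyshev iterates are

$$
\hat{\mathbf T}_0=\mathbf I,\qquad \hat{\mathbf T}_1=\hat{\mathbf A}_1,\qquad \hat{\mathbf T}_k=2\hat{\mathbf A}_k\hat{\mathbf T}_{k-1}-\hat{\mathbf T}_{k-2}. \tag{2.1}
$$

Putting a scalar $x$ in place of every $\hat{\mathbf A}_k$ gives the Chebyshev polynomials $T_k(x)$. They satisfy

$$
T_k\!\left(\frac{z+z^{-1}}2\right)=\frac{z^k+z^{-k}}2\qquad (z\in\mathbb C\setminus\{0\}). \tag{2.2}
$$

In particular $T_k(\cos\theta)=\cos k\theta$, so $T_k(1)=1$ and $|T_k|\le1$ on $[-1,1]$.

Fix a smoothing parameter $\kappa>0$. The modified Bessel functions are

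$$
I_k(\kappa)=\sum_{j\ge0}\frac{(\kappa/2)^{2j+k}}{j!\,(j+k)!},
$$

so they are positive and $I_0(\kappa)\ge1$. Set $w_0=1$ and $w_k=2I_k(\kappa)/I_0(\kappa)$ for $k\ge1$. Multiplying the two exponential series shows that $I_k(\kappa)$ is the coefficient of both $z^k$ and $z^{-k}$ in $e^{\kappa z/2}e^{\kappa/(2z)}$ (DLMF, Eq. 10.35.1). By (2.2), this says

$$
\sum_{k\ge0}w_kT_k(x)=\frac{e^{\kappa x}}{I_0(\kappa)}\qquad\text{for every real }x. \tag{2.3}
$$

For a query point $\lambda\in[-1,1]$, the von Mises coefficients and the proposal distribution of Adams et al. are

$$
\gamma_k=\frac{w_kT_k(\lambda)}{\pi},\qquad q_k=\frac{w_k|T_k(\lambda)|}{\mathcal Z},\qquad \mathcal Z=\sum_{k\ge0}w_k|T_k(\lambda)|. \tag{2.4}
$$

Their estimator draws a degree $N\sim q$, independently of the matrices, and returns

$$
\hat{\mathbf F}=\frac{\gamma_N}{q_N}\,\hat{\mathbf T}_N .
$$

Section 3 bounds $\mathbb E\|\hat{\mathbf F}\|_F^2$, and Section 4 identifies the mean of $\hat{\mathbf F}$.

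## 3 Second Moments of Randomized Chebyshev Series

Identity (2.3) remains valid for $x>1$. A bound of the form $T_k(x)$ on the $k$th second moment can therefore be summed against the weights $w_k$ with no further loss. The following lemma provides one.

**Lemma 3.1.** *Let $s\ge0$ and suppose that $\mathbb E\|\hat{\mathbf A}_k\|^2\le s^2$ for all $k$. Then, for all $k\ge0$,*

$$
\mathbb E\|\hat{\mathbf T}_k\|_F^2\le D\,T_k(1+2s^2).
$$

*Proof.* Put $u_k=(\mathbb E\|\hat{\mathbf T}_k\|_F^2/D)^{1/2}$. We have $\|\hat{\mathbf A}_k\hat{\mathbf T}_{k-1}\|_F\le\|\hat{\mathbf A}_k\|\,\|\hat{\mathbf T}_{k-1}\|_F$, and the two factors on the right are independent. The triangle inequality in $L^2$, applied to (2.1), therefore gives

$$
u_0=1,\qquad u_1\le s,\qquad u_k\le2s\,u_{k-1}+u_{k-2}.
$$

The roots of $r^2=2sr+1$ are $\rho$ and $-\rho^{-1}$, where $\rho\ge 1$ and $\rho-\rho^{-1}=2s$. Hence the sequence $\frac12(\rho^k+(-\rho)^{-k})$ satisfies all three relations with equality, and it dominates $u_k$ by induction. Using (2.2) and $\frac12(\rho^2+\rho^{-2})=1+2s^2$, we get

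$$
u_k^2\le\left(\frac{\rho^k+(-\rho)^{-k}}2\right)^2\le\frac{\rho^{2k}+\rho^{-2k}}2=T_k(1+2s^2).\qquad\square
$$

### 3.1 Summing Over the Random Degree

We now evaluate (2.3) at two points. Inequality (3.2) below is Theorem 3.1 of Adams et al. (2018), with its hypothesis and constants unchanged.

**Theorem 3.1.** *If $\mathbb E\|\hat{\mathbf A}_k\|^2\le s^2$ for all $k$, then*

$$
\mathbb E\|\hat{\mathbf F}\|_F^2\le\frac{D\,e^{2\kappa(1+s^2)}}{\pi^2I_0(\kappa)^2}. \tag{3.1}
$$

*In particular, if $4\mathbb E\|\hat{\mathbf A}_k\|^2+2\mathbb E\|\hat{\mathbf A}_k\|+1\le\alpha$ for all $k$, then*

$$
\mathbb E\|\hat{\mathbf F}\|_F^2\le\frac{De^\kappa}{\pi^2I_0(\kappa)}\left(1+\frac{2e^\kappa}{I_0(\kappa)}\left(e^{\alpha\kappa/2}-1\right)\right). \tag{3.2}
$$

*Proof.* Condition on $N$, and use $|T_k(\lambda)|\le1$ and Lemma 3.1:

$$
\mathbb E\|\hat{\mathbf F}\|_F^2=\frac{\mathcal Z}{\pi^2}\sum_{k\ge0}w_k|T_k(\lambda)|\,\mathbb E\|\hat{\mathbf T}_k\|_F^2\le\frac D{\pi^2}\Bigl(\sum_{k\ge0}w_k\Bigr)\Bigl(\sum_{k\ge0}w_kT_k(1+2s^2)\Bigr).
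$$

The last two sums are (2.3) at $x=1$ and at $x=1+2s^2$. This proves (3.1).

For (3.2), take $s^2=(\alpha-1)/4$ and write $h=e^{\kappa/2}$ and $y=e^{\alpha\kappa/2}$, so that $1\le h\le y$. The right side of (3.1) is $De^\kappa/(\pi I_0(\kappa))^2$ times

$$
hy=1+(h-1)+h(y-1)\le1+2h(y-1)\le I_0(\kappa)+2e^\kappa(y-1).\qquad\square
$$

This completes the proof of the main theorem. With $s^2=(\alpha-1)/4$, the ratio of the right side of (3.2) to that of (3.1) is at least

$$
2h(1-1/y)\ge2(e^{\kappa/2}-1),
$$

so the improvement is exponential in $\kappa$.

## 4 Unbiased Estimation of Generalized Traces

For completeness, we also prove the unbiasedness theorem of Adams et al. (2018, Theorem 4.1). The argument is theirs, with the role of integrability made explicit. Their hypothesis that the matrix estimator is unbiased already includes its integrability, so nothing further is assumed here.

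**Theorem 4.1.** *Let $c_0,c_1,\ldots$ be real, and let $p$ be a distribution on $\mathbb N_0$ with $p_k>0$ whenever $c_k\ne0$. Draw $M\sim p$ independently of the matrices, and suppose that $\hat{\mathbf G}=c_M\hat{\mathbf T}_M/p_M$ is integrable. If $\mathbf x$ is independent of $\hat{\mathbf G}$ and $\mathbb E[\mathbf x\mathbf x^{\mathsf T}]=\mathbf I$, then*

$$
\mathbb E\hat{\mathbf G}=\sum_{k\ge0}c_kT_k(\mathbf A),\qquad \mathbb E[\mathbf x^{\mathsf T}\hat{\mathbf G}\mathbf x]=\operatorname{tr}\Bigl(\sum_{k\ge0}c_kT_k(\mathbf A)\Bigr).
$$

*Proof.* Since $\hat{\mathbf A}_k$ is independent of $\hat{\mathbf T}_{k-1}$, induction in (2.1) shows that $\hat{\mathbf T}_k$ is integrable with mean $T_k(\mathbf A)$. Integrability of $\hat{\mathbf G}$ allows us to split its expectation over the events $\{M=k\}$, which gives the first identity. The second follows from

$$
\mathbb E[\mathbf x^{\mathsf T}\hat{\mathbf G}\mathbf x]=\sum_{i,j}\mathbb E[x_ix_j]\,\mathbb E[\hat G_{ij}]=\operatorname{tr}\mathbb E\hat{\mathbf G}.\qquad\square
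$$

Under either hypothesis of Theorem 3.1, $\hat{\mathbf F}$ is square integrable, so Theorem 4.1 applies to it. To identify its mean, write $\lambda=\cos\theta$ and $a=\cos\varphi$ with $\theta,\varphi\in(0,\pi)$. The product formula for cosines and (2.3) give

$$
\sum_{k\ge0}\gamma_kT_k(a)=\frac{e^{\kappa\cos(\theta-\varphi)}+e^{\kappa\cos(\theta+\varphi)}}{2\pi I_0(\kappa)}=\sqrt{1-\lambda^2}\,K_\kappa(\lambda,a),
$$

where $K_\kappa$ is the von Mises kernel. Thus $\mathbf x^{\mathsf T}\hat{\mathbf F}\mathbf x/(D\sqrt{1-\lambda^2})$ is an unbiased estimate of the smoothed spectral density $D^{-1}\sum_dK_\kappa(\lambda,\lambda_d)$, where $\lambda_1,\ldots,\lambda_D$ are the eigenvalues of $\mathbf A$.

## 5 Evaluation of the Bound on a Scalar Example

The triangle inequality ignores cancellation, so it is natural to ask how much (3.1) gives away. Pure noise supplies a test case.

**Proposition 5.1.** *Let $D=1$, $\mathbf A=0$ and $\lambda=0$, and let each $\hat{\mathbf A}_k$ be uniform on $\{-s,s\}$, where $s\ge\frac12$. Then*

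$$
\mathbb E\|\hat{\mathbf F}\|_F^2\ge\frac{e^{\kappa+2\kappa s^2}}{16\pi^2I_0(\kappa)^2}.
$$

*Proof.* Put $t_k=\mathbb E[\hat{\mathbf T}_k^2]$, $z=4s^2\ge1$ and $x=\frac12(z+z^{-1})\ge2s^2$. When (2.1) is squared, the cross term has mean zero. Hence $t_0=1$, $t_1=z/4$ and $t_k=zt_{k-1}+t_{k-2}$, which gives $t_k\ge z^k/4\ge T_k(x)/4$.

Now $|T_k(0)|$ equals $1$ for even $k$ and $0$ for odd $k$. Taking the even part of (2.3), we obtain

$$
\mathbb E\|\hat{\mathbf F}\|_F^2=\frac1{\pi^2}\Bigl(\sum_{k\text{ even}}w_k\Bigr)\Bigl(\sum_{k\text{ even}}w_kt_k\Bigr)\ge\frac{\cosh(\kappa)\cosh(\kappa x)}{4\pi^2I_0(\kappa)^2}.
$$

The claim follows from $\cosh v\ge e^v/2$. $\square$

In this example (3.1) exceeds the true value by a factor of at most $16e^\kappa$, however large $s$ is. For each fixed $\kappa$, the coefficient $2\kappa$ of $s^2$ in the exponent is therefore best possible.

## 6 Discussion

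The variance theorem follows from a scalar recurrence and the Chebyshev series of the exponential. The simplification comes from keeping both characteristic roots of the recurrence. Together they form a Chebyshev polynomial, which the von Mises weights sum exactly.

Like the original bound, (3.1) depends only on the size of the samples $\hat{\mathbf A}_k$. It does not improve as they concentrate around $\mathbf A$, and it is very pessimistic when $\kappa$ is large and the noise is small. That regime calls for arguments that track $\hat{\mathbf A}_k-\mathbf A$, such as those of De Sa et al. (2017) and Braverman et al. (2021).

## References

R. P. Adams, J. Pennington, M. J. Johnson, J. Smith, Y. Ovadia, B. Patton, and J. Saunderson. Estimating the spectral density of large implicit matrices. arXiv:1802.03451, 2018.

V. Braverman, A. Krishnan, and C. Musco. Sublinear time spectral density estimation. arXiv:2104.03461, 2021.

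C. De Sa, B. He, I. Mitliagkas, C. Ré, and P. Xu. Accelerated stochastic power iteration. arXiv:1707.02670, 2017.

DLMF. *NIST Digital Library of Mathematical Functions*, Section 10.35. https://dlmf.nist.gov/10.35.

I. Han, H. Avron, and J. Shin. Stochastic Chebyshev gradient descent for spectral optimization. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1802.06355.

D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18(3):1059–1076, 1989.

J. Skilling. The eigenvalues of mega-dimensional matrices. In *Maximum Entropy and Bayesian Methods*, pages 455–466. Kluwer, 1989.

A. Weiße, G. Wellein, A. Alvermann, and H. Fehske. The kernel polynomial method. *Reviews of Modern Physics*, 78:275–306, 2006.
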